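# Growing Memory Is Necessary and Sufficient for Hybrid Subgradient Algorithms without Weak Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of an equilibrium problem and a fixed point problem in an infinite dimensional Hilbert space. The bifunction is convex and continuous in its second variable and only norm upper semicontinuous in its first. The mapping is continuous and quasi-nonexpansive, and one of its fixed points solves the dual equilibrium problem. We consider all deterministic methods that form linear combinations of stored vectors, compute the coefficients from inner products, and accept any subgradient. If $m_k\ge4$ vectors may be stored at time $k$, then some such method solves all these problems if and only if $m_k\to\infty$. Sufficiency is proved by a strongly convergent algorithm that needs no paramonotonicity, Lipschitz condition or weak continuity. Necessity holds already for Lipschitz continuous bifunctions with the paramonotonicity property. If the subgradient is unique and depends continuously on the point, five vectors suffice.

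**AMS 2010 Mathematics subject classification:** 65K15, 47J25, 90C33, 90C60.

**Keywords.** Equilibrium problem, quasi-nonexpansive mapping, subgradient, weak continuity, limited memory.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $\Delta\supset C$ is open and convex. A mapping $T:C\to C$ is *quasi-nonexpansive* if its fixed point set $Fix(T)$ is nonempty and
$$\|T(x)-x^*\|\le\|x-x^*\|,\quad\forall x\in C,\ x^*\in Fix(T).$$
Given $f:\Delta\times\Delta\to\mathbb R$ vanishing on the diagonal, we are concerned with the problem
$$\text{Find } x^*\in Fix(T)\ \text{ such that }\ f(x^*,y)\ge0\ \text{ for all } y\in C. \qquad P(C,f,T)$$
Its solution set is denoted by $S$. We also use the dual (Minty) solution set
$$M:=\{x^*\in Fix(T):\ f(x,x^*)\le0\ \text{ for all } x\in C\}.$$
If $f$ is pseudomonotone with respect to each solution, then $S\subset M$. The *paramonotonicity property* says that $y\in C$ is an equilibrium point whenever $f(x^*,y)=f(y,x^*)=0$ for some equilibrium point $x^*$.

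Tada and Takahashi [16] solved $P(C,f,T)$ for monotone $f$ and nonexpansive $T$ by combining proximal steps with projections onto two half-spaces. Looking for a cheaper iteration free of Lipschitz-type conditions, Anh and Muu [1] extended the method of Santos and Scheimberg [14] to the scheme
$$w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k),\qquad x^{k+1}=\delta_kx^k+(1-\delta_k)T\big(P_C(x^k-\alpha_kw^k)\big). \tag{1.1}$$
They assume pseudomonotonicity with respect to the solutions only. They also assume paramonotonicity and *weak* upper semicontinuity of $f(\cdot,y)$.

The strong convergence asserted in [1, Theorem 3.1] does not hold as stated. For $f=0$, $w^k=0$ and $\delta_k=1/2$, scheme (1.1) is the Mann iteration, which can fail to converge in norm [7]. (The inequality following (3.15) in [1] treats $T(y^k)$ as a point of $S$.) This defect can be repaired by Haugazeau's half-spaces [3], at the cost of storing a few more vectors.

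The weak semicontinuity assumption is a deeper matter. It is restrictive, since it fails for a bifunction as simple as $\langle x,y-x\rangle/(1+\|x\|^2)$. Yet hypotheses on the weak topology are customary for nonmonotone methods that store a fixed number of vectors. Examples are the demiclosedness of $I-T$ in [3, 10] and the condition on the operator in the recent inertial method [13].

The known alternative is to keep all the half-spaces generated, as in the shrinking projection method [17]. Bauschke, Chen and Wang [2] showed that demiclosedness is then unnecessary. Shrinking projections were applied to nonmonotone, weakly continuous bifunctions in [6, 15]. In these methods the storage and the size of the subproblem grow linearly, so the simplicity of (1.1) is lost.

We ask how much memory it takes to do without weak continuity. We answer this for deterministic methods that access vectors through linear combinations and inner products (Definition 2.1). The problems have $f(x,\cdot)$ convex and continuous, $f(\cdot,y)$ norm upper semicontinuous, $T$ continuous and quasi-nonexpansive, and $M\ne\emptyset$.

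(i) Any amount of memory that tends to infinity, however slowly, gives strong convergence (Theorem 3.1).

(ii) In infinite dimensions, every method whose memory does not tend to infinity fails for some problem and some choice of subgradients (Theorem 4.1). This happens with $T=I$ and a Lipschitz continuous $f$ satisfying all the assumptions of [1] except weak upper semicontinuity. Thus no anchoring, inertia, stepsize rule or periodic aggregation of half-spaces can remove that assumption.

(iii) If the subgradient is unique and continuous, five vectors suffice in principle (Theorem 5.1). Even then, Mann iterations and hybrid projection methods with bounded memory can fail (Corollary 4.3).

The main result is (ii). Memory lower bounds are known in finite dimensional convex optimization [11], where a shortage of bits slows a method down. Here a shortage of vectors prevents convergence altogether, although scalars and time are unlimited. The proof uses a resisting oracle in the manner of [12], and a slow motion through successive orthogonal directions as in [7, 8]. Its new ingredient is a determinant argument that produces such a motion whichever vectors the method chooses to remember.

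Section 2 contains the assumptions, the notion of memory, the algorithm and two lemmas. Section 3 proves convergence, Section 4 proves the impossibility theorem, and Section 5 treats the differentiable case.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence, and $P_K$ is the projection onto a nonempty closed convex set $K$. Fix a starting point $x^0\in\mathcal H$ and put
$$D(z):=\{y\in\mathcal H:\ \langle z-x^0,y-z\rangle\ge0\}.$$
We shall use two elementary facts:
$$K\subset D(P_K(x^0)), \tag{2.1}$$
$$\|y-z\|^2\le\|y-x^0\|^2-\|z-x^0\|^2,\quad\forall y\in D(z). \tag{2.2}$$

Our assumptions are the following.

$A_1$. For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and continuous on $\Delta$;

$A_2$. For each $y\in\Delta$, $f(\cdot,y)$ is upper semicontinuous on $C$ in the norm topology;

$A_3$. $T$ is continuous and quasi-nonexpansive;

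$A_4$. $M\ne\emptyset$.

Subdifferentials are taken relative to $\Delta$, and they are nonempty by $A_1$. The set $M$ is closed and convex, and $M\subset S$. Indeed, let $x^*\in M$, $y\in C$ and $y_t=(1-t)x^*+ty$ with $0<t<1$. Convexity gives $0\le(1-t)f(y_t,x^*)+tf(y_t,y)$, so $f(y_t,y)\ge0$, and we let $t\to0$.

**Definition 2.1** Let $\{m_k\}$ be positive integers. A *method with memory* $\{m_k\}$ holds at time $k$ a list $L^k$ of $m_k$ vectors, the first of which is its current approximation. The list $L^0$ does not depend on the problem. At time $k$ the method does the following.

- It forms a linear combination $q^k$ of $L^k$.
- It asks for one of $P_C(q^k)$, $T(q^k)$, or an element of $\partial f(q^k,\cdot)(q^k)$. The last two calls require $q^k\in C$.
- It receives the answer $a^k$, records the Gram matrix of $(L^k,a^k)$, and forms $L^{k+1}$ from linear combinations of these vectors.

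All decisions and coefficients are arbitrary deterministic functions of the Gram matrices recorded so far. The method *solves* a problem if its approximations converge in norm to a point of $S$, whichever subgradients are returned.

Scheme (1.1) and its Halpern, inertial and hybrid projection variants have constant memory in this sense. Some restriction on the access to vectors is needed, since otherwise their coordinates could be stored as scalars.

We now describe the algorithm. It keeps $\ell_n$ earlier iterates $z_1^n,\dots,z_{\ell_n}^n$, which we call *landmarks*. The parameters satisfy
$$N_n\in\{1,2,\dots\},\quad N_n\to\infty,\qquad 0\le\epsilon_n\to0,\qquad \ell_n\in\{0,1,\dots\},\quad \ell_n\le\ell_{n+1}. \tag{2.3}$$
Set $z_j^0=x^0$ for $j\le\ell_0$. Stage $n=0,1,\dots$ has three steps.

*Step 1.* Put $u^{n,0}=P_C(x^n)$. For $i=0,\dots,N_n-1$, compute
$$\begin{cases} w^{n,i}\in\partial_{\epsilon_n}f(u^{n,i},\cdot)(u^{n,i}),\qquad g^{n,i}=w^{n,i}/\max\{1,\|w^{n,i}\|\},\\ u^{n,i+1}=P_C\big(u^{n,i}-g^{n,i}/N_n\big).\end{cases} \tag{2.4}$$
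Let $v^n$ be a point farthest from $x^n$ among $T(u^{n,0}),u^{n,0},\dots,u^{n,N_n}$.

*Step 2.* Put
$$\begin{cases} C_n=\{y\in\mathcal H:\ \|v^n-y\|^2\le\|x^n-y\|^2+2\epsilon_n+1/N_n\},\\ K_n=C_n\cap D(x^n)\cap D(z_1^n)\cap\dots\cap D(z^n_{\ell_n}),\qquad x^{n+1}=P_{K_n}(x^0).\end{cases} \tag{2.5}$$

*Step 3.* For $1\le j\le\ell_{n+1}$, put
$$z_j^{n+1}=\begin{cases}z_j^n&\text{if } j\le\ell_n\text{ and }\|x^{n+1}-z_j^n\|\le1/j,\\ x^{n+1}&\text{otherwise.}\end{cases} \tag{2.6}$$

Each subgradient step uses one projection onto $C$, and Step 2 is a projection onto at most $\ell_n+2$ half-spaces. The analysis rests on two lemmas.

**Lemma 2.1** *(Browder, see [4]) If $T:C\to C$ is nonexpansive, $u^n\in C$, $u^n\rightharpoonup\bar x$ and $u^n-T(u^n)\to0$, then $T(\bar x)=\bar x$.*

**Lemma 2.2** *Assume $A_1$. Let $u^n,\bar x\in C$ satisfy $\limsup_n f(u^n,y')\le f(\bar x,y')$ for all $y'\in\Delta$, and let $w^n\in\partial_{\epsilon_n}f(u^n,\cdot)(u^n)$ with $\epsilon_n\to0$. If $y\in C$ and $f(\bar x,y)<0$, then*
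$$\liminf_{n\to\infty}\frac{\langle w^n,u^n-y\rangle}{\max\{1,\|w^n\|\}}>0.$$

*Proof.* The function $\sup_nf(u^n,\cdot)$ is finite, convex and lower semicontinuous on $\Delta$, hence continuous there [4]. So the functions $f(u^n,\cdot)$ have a common upper bound on a ball about $y$. Choose $c>0$ with $f(u^n,y)\le-2c$ for large $n$. By convexity there is $r>0$ such that, for these $n$, $f(u^n,y')\le-c$ whenever $\|y'-y\|\le r$. Taking the supremum over such $y'$ in $\langle w^n,y'-u^n\rangle\le f(u^n,y')+\epsilon_n$ gives
$$\langle w^n,u^n-y\rangle\ge r\|w^n\|+c-\epsilon_n,$$
and the assertion follows. □

## 3 Convergence Analysis

**Theorem 3.1** *Assume $A_1$–$A_4$ and (2.3). Then scheme (2.4)–(2.6) is well defined, and the following hold.*

*(i) If $\ell_n\to\infty$, then $\{x^n\}$ converges strongly to a point of $S$. If moreover $S=M$, the limit is $P_S(x^0)$.*

*(ii) Suppose that $S=M$, $T$ is nonexpansive, and $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in\Delta$. Then $x^n\to P_S(x^0)$, even if $\ell_n=0$ for all $n$.*

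Part (ii) is a substitute for [1, Theorem 3.1] along the lines of [3]. Inner subgradient procedures that produce a separating half-space go back to the combined relaxation methods [9]. We divide the proof into four claims, and write $R=\|P_M(x^0)-x^0\|$.

**Claim 1.** For all $n$, $M\subset K_n$ and $\|x^n-x^0\|\le R$.

*Proof of Claim 1.* For $y\in C$, nonexpansiveness of $P_C$ gives
$$\|u^{n,i+1}-y\|^2\le\|u^{n,i}-y\|^2-\frac2{N_n}\langle g^{n,i},u^{n,i}-y\rangle+\frac1{N_n^2}. \tag{3.1}$$
Let $y\in M$. Then $\langle w^{n,i},y-u^{n,i}\rangle\le f(u^{n,i},y)+\epsilon_n\le\epsilon_n$, so also $\langle g^{n,i},y-u^{n,i}\rangle\le\epsilon_n$. In addition,
$$\|T(u^{n,0})-y\|\le\|u^{n,0}-y\|\le\|x^n-y\|.$$
Summing (3.1) now shows that $y\in C_n$.

Each landmark $z_j^n$ is one of $x^0,\dots,x^n$, and $D(x^0)=\mathcal H$. Hence (2.1) and induction give $M\subset K_n$. In particular $x^{n+1}$ exists and $\|x^{n+1}-x^0\|\le R$.

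**Claim 2.** $\|v^n-x^n\|\to0$.

*Proof of Claim 2.* Since $x^{n+1}\in D(x^n)$, (2.2) gives $\sum_n\|x^{n+1}-x^n\|^2\le R^2$. Since $x^{n+1}\in C_n$, it follows that $\|v^n-x^{n+1}\|\to0$.

**Claim 3.** If $\ell_n\to\infty$, then $\{x^n\}$ is a Cauchy sequence.

*Proof of Claim 3.* Fix $j$ and consider the stages with $\ell_n\ge j$. We have $x^{n+1}\in D(z_j^n)$. So, by (2.2) and (2.6), each change of the $j$th landmark increases $\|z_j^n-x^0\|^2$ by more than $1/j^2$. By Claim 1 there are at most $j^2R^2$ changes. After the last one, all iterates lie in a single ball of radius $1/j$. As $j$ is arbitrary, the claim follows.

**Claim 4.** Every norm cluster point of $\{x^n\}$ lies in $S$. Under the hypotheses of (ii), so does every weak cluster point.

*Proof of Claim 4.* Pass to a subsequence converging to $\bar x$ in the relevant sense. By Claim 2 and the choice of $v^n$,
$$\max_i\|u^{n,i}-x^n\|\to0,\qquad\|T(u^{n,0})-u^{n,0}\|\to0. \tag{3.2}$$
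Thus $\bar x\in C$, and $T(\bar x)=\bar x$ by continuity or by Lemma 2.1. For $y\in C$, summing (3.1) gives
$$\frac2{N_n}\sum_{i<N_n}\langle g^{n,i},u^{n,i}-y\rangle\le\|u^{n,0}-y\|^2-\|u^{n,N_n}-y\|^2+\frac1{N_n}\to0.$$
So there are indices $i_n$ with $\limsup_n\langle g^{n,i_n},u^{n,i_n}-y\rangle\le0$. By (3.2), $u^{n,i_n}$ converges to $\bar x$ in the same sense as $x^n$. Lemma 2.2 therefore excludes $f(\bar x,y)<0$, which proves the claim.

Claims 3 and 4 give the convergence in (i). If $S=M$, then $P_S(x^0)$ is the only point of $S$ within distance $R$ of $x^0$, which identifies the limit. In case (ii), the same observation and Claim 4 give $x^n\rightharpoonup P_S(x^0)$. Together with $\|x^n-x^0\|\le R$, this implies norm convergence. □

## 4 Necessity of Growing Memory

**Theorem 4.1** *Let $\mathcal H$ be infinite dimensional, $C=\Delta=\mathcal H$ and $T=I$. Consider any method in the sense of Definition 2.1 with $\liminf_km_k<\infty$. Then there are a bifunction $f$ satisfying $A_1$ and a point $x^*$ with the following properties.*

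*(i) $|f(x,y)-f(x',y')|\le3\|x-x'\|+\|y-y'\|$ for all $x,x',y,y'$.*

*(ii) $f(x,x^*)<0<f(x^*,x)$ for all $x\ne x^*$. Hence $A_1$–$A_4$ hold, $S=M=\{x^*\}$, and $f$ has the paramonotonicity property.*

*(iii) For some choice of exact subgradients of norm one, all vectors produced by the method lie in a closed hyperplane at distance one from $x^*$.*

*In particular, $x^*$ is not even a weak cluster point of the approximations.*

The idea is to keep the stored vectors in a slowly turning hyperplane, and to direct the method towards a false solution $p^k$ in that hyperplane. If $\{p^k\}$ has no norm cluster point, a norm continuous bifunction can have these subgradients without acquiring a second solution. The difficulty is that the hyperplane can only turn in directions that the method does not store.

Choose orthonormal vectors $\omega,\omega'$ orthogonal to $L^0$, and put
$$x^*=\omega+\omega',\qquad h^0=\omega.$$
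At time $k$ we choose $s_k>0$ and a unit vector $\nu^k$ orthogonal to $L^k,\omega,\omega',h^k$. We then set
$$h^{k+1}=\frac{h^k+s_k\nu^k}{\sqrt{1+s_k^2}},\qquad\rho_{k+1}=\langle\omega,h^{k+1}\rangle,\qquad p^k=\omega-\rho_{k+1}h^{k+1}. \tag{4.1}$$
A call to $P_C$ or $T$ is answered by $q^k$, and a subgradient call by
$$g^k=\frac{q^k-p^k}{\|q^k-p^k\|}.$$
The proof consists of five claims. The first four use only that the answer is a linear combination of $q^k$ and $p^k$, with coefficients determined by their inner products and the type of call.

**Claim 1.** For all $k$, the list $L^k$ is orthogonal to $h^k$ and $\omega'$. Moreover,
$$\rho_{k+1}=\prod_{j\le k}(1+s_j^2)^{-1/2},\qquad q^k\ne p^k,\qquad\langle q^k-p^k,x^*-p^k\rangle=0. \tag{4.2}$$

*Proof of Claim 1.* By (4.1), each $h^k$ is a unit vector orthogonal to $\omega'$, and the formula for $\rho_{k+1}$ holds. Suppose that $L^k\perp h^k,\omega'$. Then $L^k\perp h^{k+1}$, and $p^k$ is also orthogonal to $h^{k+1}$ and $\omega'$. Since $x^*-p^k=\omega'+\rho_{k+1}h^{k+1}$, the last identity in (4.2) follows. Next,
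$$\langle q^k-p^k,\nu^k\rangle=\rho_{k+1}s_k(1+s_k^2)^{-1/2}>0,$$
so $q^k\ne p^k$. Finally, $L^{k+1}$ lies in the span of $L^k$ and $p^k$, which completes the induction.

We now group the times into rounds. Fix $m$ and times $0=k_0<k_1<\cdots$ with $m_{k_n}\le m$. *Round* $n$ consists of the times $k_{n-1}\le k<k_n$. At a boundary $k$ between rounds, let
$$E=\operatorname{span}(L^k,\omega,h^k),$$
so that $\dim E\le m+2$. Let $\xi_1,\dots,\xi_d$ be the Gram–Schmidt basis obtained from this list, omitting dependent vectors. Write $[e]=(\langle e,\xi_j\rangle)_j$ for $e\in\mathcal H$, so that $\|[e]\|=\|P_E(e)\|$.

Call a unit vector *new* if it is orthogonal to $L^0,\omega,\omega'$ and to all vectors chosen before it. A round is specified by a number $t>0$ and a *leading vector* $\nu$, which may be any unit vector orthogonal to $E$ and $\omega'$. At the first time of the round we take $(s_k,\nu^k)=(t,\nu)$. At its other times we take $s_k=t/(k_n-k_{n-1})$ and a new vector $\nu^k$. Thus the round contributes at most $2t^2$ to $\sum s_k^2$.

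The numbers used in the first $n$ rounds form a *word* $\tau=(t_1,\dots,t_n)$, whose *cost* is $|\tau|=\sum t_i^2$. We write $\tau\succeq\sigma$ if $\tau$ extends or equals $\sigma$.

**Claim 2.** To the last round of each word there correspond a matrix $A$ and a vector $b$, which depend on the word but not on the vectors chosen, such that
$$\|A^\top x\|^2+\langle b,x\rangle^2\le\|x\|^2\quad\text{for all }x. \tag{4.3}$$
If $e$ is orthogonal to the non-leading vectors $\nu^k$ of that round, then its coordinates after the round are
$$[e]^+=A[e]+\langle\nu,e\rangle\,b. \tag{4.4}$$

*Proof of Claim 2.* We show by induction that, at each boundary, the method's records and the Gram matrix of $(L^k,\omega,h^k)$ depend only on the word. The vectors $\nu^k$ of the next round are orthonormal and orthogonal to $E$. So the Gram matrix of the list enlarged by them is determined as well. Going through the round one time after another, we see that every query, answer and stored vector is a linear combination of the enlarged list, with coefficients determined by the extended word. This completes the induction.

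It follows that the next basis has the form
$$\xi_i^+=\sum_jA_{ij}\xi_j+b_i\nu+\chi_i,$$
where $A$ and $b$ are determined by the word and $\chi_i$ is a combination of the non-leading vectors. This gives (4.4). Bessel's inequality for $\sum_ix_i\xi_i^+$ gives (4.3), and the claim is proved.

For $\tau\succeq\sigma$, let $A_{\tau\sigma}$ be the product of the matrices of the rounds leading from $\sigma$ to $\tau$, with $A_{\sigma\sigma}=I$. It has norm at most one. For a matrix $X$ put $V(X)=\det(X^\top X)$, with $V(X)=1$ if $X$ has no columns.

We next isolate the part of the memory that cannot be erased cheaply. Let $\sigma$ be a word, let $X$ be a matrix whose columns are coordinate vectors at the end of $\sigma$, and let $\beta>0$ satisfy $|\sigma|+\beta\le1$. Call the triple $(\sigma,X,\beta)$ *persistent* if
$$\inf\{V(A_{\tau\sigma}X):\ \tau\succeq\sigma,\ |\tau|<|\sigma|+\beta\}>0. \tag{4.5}$$
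Triples with no columns are persistent, and a persistent triple has at most $m+2$ columns. We can therefore **fix a persistent triple with the largest possible number of columns**. This is the only use of the bound on memory.

Call the words occurring in (4.5) *admissible*. For these words put
$$X_\tau=A_{\tau\sigma}X,\qquad Y_\tau=\text{the column space of }X_\tau,\qquad\lambda(\tau)=\ln\frac{V(X)}{V(X_\tau)}.$$
The function $\lambda$ does not decrease under extension. By (4.5), $0\le\lambda\le\Lambda$ for some $\Lambda\ge1$.

**Claim 3.** Let $\pi$ be admissible, and let $t,\zeta>0$ with $|\pi|+2t^2<|\sigma|+\beta$. Put $\pi'=(\pi,t)$, and let $A,b$ correspond to its last round. Then there is $\tau\succeq\pi'$ such that
$$|\tau|\le|\pi|+2t^2,\qquad\|A_{\tau\pi'}b\|\le\sqrt{\lambda(\tau)-\lambda(\pi)}+\zeta. \tag{4.6}$$

*Proof of Claim 3.* Write $b_\tau=A_{\tau\pi'}b$. By maximality, the triple $(\pi',(X_{\pi'},b),t^2)$ is not persistent. Every $\tau\succeq\pi'$ with $|\tau|<|\pi'|+t^2$ is admissible and satisfies
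$$V\big((X_\tau,b_\tau)\big)=V(X_\tau)\,\operatorname{dist}(b_\tau,Y_\tau)^2.$$
Since $V(X_\tau)$ is bounded away from zero, one of these words has $\operatorname{dist}(b_\tau,Y_\tau)\le\zeta$. Fix it, and put $\mu=\lambda(\tau)-\lambda(\pi)$.

It remains to bound the component of $b_\tau$ in $Y_\tau$, and we may assume $Y_\tau\ne\{0\}$. The matrix $A_{\tau\pi}$ maps $Y_\pi$ bijectively onto $Y_\tau$. The singular values of this restriction are at most one, and the product of their squares is $\exp(-\mu)$. So each square is at least $\exp(-\mu)$. Consequently $\|A_{\tau\pi}^\top x\|^2\ge\exp(-\mu)$ for every unit vector $x\in Y_\tau$. Applying (4.3) to $A_{\tau\pi'}^\top x$, we get
$$\langle b_\tau,x\rangle^2\le1-\|A_{\tau\pi}^\top x\|^2\le1-\exp(-\mu)\le\mu.$$
This proves (4.6).

**Claim 4.** The rounds can be chosen so that $\{p^k\}$ has no norm convergent subsequence.

*Proof of Claim 4.* Put
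$$K=\frac{4\Lambda}\beta,\qquad c=\frac1{\sqrt{32K}},\qquad\kappa_i=\frac{2c^2}{2^i}\quad(i\ge1),$$
so that $\sum_i\kappa_i\le\beta/64$. Play the word $\sigma$ with new leading vectors, and choose a new vector $e^0$. Then carry out phases $i=1,2,\dots$, each in two parts.

(a) As long as the current word $\pi$ has an extension $\tau$ with $|\tau|\le|\pi|+\kappa_i$ and $\lambda(\tau)-\lambda(\pi)>K\kappa_i$, play such an extension with new leading vectors.

(b) Choose a new vector $e^i$, and repeat the following $2^i$ times. Play one round with $t=c/2^i$, whose leading vector is the normalized projection of $e^i$ onto $(E+\mathbb Re^{i-1})^\perp$. Then play the extension given by Claim 3 for $\zeta=2^{-i}/4$, with new leading vectors.

*The words remain admissible.* An extension played in (a) costs less than $1/K$ times the increase of $\lambda$ that it causes. So, as long as the current word is admissible, all parts (a) together have cost at most $\Lambda/K=\beta/4$. Part (b) of phase $i$ costs at most $\kappa_i$. By induction, the current word and all its extensions of additional cost at most $\kappa_i$ are admissible. Since $\lambda\le\Lambda$, each part (a) ends.

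*The memory contains little of $e^i$.* We show that, at the start of each repetition in (b) and at the end of phase $i$,
$$\|[e^i]\|\le\tfrac12,\qquad\|[e^{i-1}]\|\le\tfrac12. \tag{4.7}$$
All vectors $\nu^k$ of phase $i$ are orthogonal to $e^{i-1}$. By (4.4), $\|[e^{i-1}]\|$ does not increase during that phase. So the second inequality is inherited from the previous phase, or from the choice of $e^0$.

For the first inequality, note that $[e^i]=0$ when $e^i$ is chosen. In the notation of Claim 3, a repetition replaces $[e^i]$ by
$$A_{\tau\pi}[e^i]+\langle\nu,e^i\rangle A_{\tau\pi'}b.$$
Let $\mu_j$ be the increase of $\lambda$ in the $j$th repetition. Because (a) has ended, $\sum_j\mu_j\le K\kappa_i$. Hence (4.6) and the Cauchy–Schwarz inequality give
$$\|[e^i]\|\le\sum_j\sqrt{\mu_j}+\tfrac14\le\sqrt{2^iK\kappa_i}+\tfrac14=\tfrac12 .$$
This proves (4.7). It implies that, for every real $\alpha$,
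$$\operatorname{dist}(e^i-\alpha e^{i-1},E)^2\ge1+\alpha^2-\tfrac14(1+|\alpha|)^2\ge\tfrac12.$$
Thus each leading vector prescribed in (b) is well defined and satisfies $\langle\nu,e^i\rangle\ge1/2$.

*The hyperplane keeps turning.* The total cost is at most one, so $\sum s_k^2\le2$ and $\prod(1+s_k^2)^{-1/2}\ge1/3$. When $e^i$ is chosen, it is orthogonal to the current vector $h^k$. From then until the end of phase $i+1$, we have $\langle\nu^k,e^i\rangle=0$ except at $2^i$ times in phase $i$. At each of these times, $s_k\langle\nu^k,e^i\rangle\ge c/2^{i+1}$. By (4.1) and (4.2), every time $k$ of phase $i+1$ therefore satisfies
$$\langle h^{k+1},e^i\rangle\ge c/6,\qquad\langle p^k,e^i\rangle=-\rho_{k+1}\langle h^{k+1},e^i\rangle\le-c/18.$$
Each phase is finite and nonempty, and $e^i\rightharpoonup0$ because the $e^i$ are orthonormal. So no subsequence of $\{p^k\}$ converges in norm.

**Claim 5.** For the run constructed in Claim 4, the bifunction
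$$f(x,y)=\max\Big\{\|y-x^*\|-\|x-x^*\|,\ \sup_k\big(\langle g^k,y-x\rangle-2\|x-q^k\|\big)\Big\} \tag{4.8}$$
has the properties stated in the theorem.

*Proof of Claim 5.* Every term in (4.8) is at most $\|y-x\|$, convex and $1$-Lipschitz in $y$, and $3$-Lipschitz in $x$. Also $f(x,x)=0$. This gives $A_1$ and (i).

Clearly $f(x^*,x)\ge\|x-x^*\|$. By (4.2), $\langle g^k,x^*-q^k\rangle=-\|q^k-p^k\|$, and so
$$\langle g^k,x^*-x\rangle-2\|x-q^k\|\le-\theta_k,\qquad\theta_k:=\|q^k-p^k\|+\|x-q^k\|.$$
Each $\theta_k$ is positive, and $\liminf_k\theta_k\ge\liminf_k\|x-p^k\|>0$ by Claim 4. Hence $\inf_k\theta_k>0$, and $f(x,x^*)<0$ for $x\ne x^*$. This gives (ii).

Finally, $f(q^k,y)\ge\langle g^k,y-q^k\rangle$ for all $y$, so $g^k\in\partial f(q^k,\cdot)(q^k)$. The run is thus a run of the method on $P(\mathcal H,f,I)$. By Claim 1 all its vectors are orthogonal to $\omega'$, while $\langle x^*,\omega'\rangle=1$. This gives (iii). □

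**Corollary 4.2** *Let $\mathcal H$ be infinite dimensional and $m_k\ge4$ for all $k$. There is a method with memory $\{m_k\}$ that solves every problem satisfying $A_1$–$A_4$ if and only if $m_k\to\infty$.*

*Proof.* Necessity is Theorem 4.1. For sufficiency, use (2.4)–(2.6) with $N_n=n+1$ and $\epsilon_n=0$. Besides the landmarks, it stores four vectors: $x^n$, $x^0$, the current inner point and the farthest point found so far. The projection in (2.5) is $x^0$ plus a combination of the normals of the half-spaces, with coefficients determined by inner products. So the scheme fits Definition 2.1.

Stage $n$ makes $2N_n+2$ calls, and hence starts at a time $k(n)$ known in advance. Take $\ell_n=\min_{k\ge k(n)}m_k-4$ and apply Theorem 3.1(i). □

The construction also applies to single valued mappings. Consider a method that calls only $T$, with $C=\mathcal H$. Call it *regular* if the following holds: whenever its answers satisfy $a^k\ne q^k$ and $\|a^k-x^*\|\le\|q^k-x^*\|$ for all $k$ and some fixed $x^*$, the points $q^k$ are distinct and $q^k-a^k\to0$.

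The Mann iteration with coefficients in a compact subset of $(0,1)$ is regular, by the usual Fejér inequality. So is every hybrid projection method $q^{k+1}=P_{K_k}(x^0)$ whose closed convex sets $K_k$ satisfy
$$\bigcap_{j\le k}G_j\subset K_k\subset G_k\cap D(q^k),\qquad G_j:=\{y:\|a^j-y\|\le\|q^j-y\|\}.$$
Indeed, $\|q^k-x^0\|$ is then bounded and strictly increasing, and the argument of Claim 2 in Section 3 applies.

**Corollary 4.3** *Let $\mathcal H$ be infinite dimensional. For every regular method with $\liminf_km_k<\infty$ there is a quasi-nonexpansive mapping $T:\mathcal H\to\mathcal H$ of class $C^\infty$, with a unique fixed point $x^*$, on which the method stays in a closed hyperplane at distance one from $x^*$.*

*Proof.* Apply Claims 1–4 of this section with the answers $a^k=p^k$. By (4.2), $\|p^k-x^*\|<\|q^k-x^*\|$. By regularity and Claim 4, the points $q^k$ are distinct and have no convergent subsequence. So we can choose radii $r_k\to0$ with
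$$0<r_k<\|q^k-x^*\|-\|p^k-x^*\|$$
such that the balls $B(q^k,r_k)$ are disjoint. They form a locally finite family. Take a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$, and put
$$T(x)=x^*+\sum_k\psi\big(\|x-q^k\|^2/r_k^2\big)(p^k-x^*).$$
This mapping is smooth, $T(q^k)=p^k$, $T(x^*)=x^*$, and $\|T(x)-x^*\|<\|x-x^*\|$ for $x\ne x^*$. Claim 1 gives the conclusion. □

## 5 The Differentiable Case

We show that Theorem 4.1 does not extend to continuous gradients, and that regularity cannot be omitted from Corollary 4.3. The method used for this purpose performs an exhaustive search and is of theoretical interest only.

**Theorem 5.1** *There is a method with memory $m_k=5$ that solves every problem satisfying $A_1$–$A_4$ for which $\partial f(x,\cdot)(x)=\{F(x)\}$ with $F:C\to\mathcal H$ continuous.*

The key is that an iteration without memory can approximate any point reachable with unlimited memory. The device of shrinking the content of a register, computing on top of it, and then undoing the computation is in the spirit of catalytic computation [5].

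**Lemma 5.2** *Let $\mathcal U$ be a family of continuous mappings of $\mathcal H$ into itself. Let $\mathcal R$ be the set of points reached from $0$ by finitely many steps*
$$x\mapsto\alpha x+\gamma U(x),\qquad\alpha,\gamma\in\mathbb Q,\quad U\in\mathcal U. \tag{5.1}$$
*Then the closure $Z$ of $\mathcal R$ is a linear subspace invariant under every $U\in\mathcal U$.*

*Proof.* By continuity, $Z$ is invariant under the steps (5.1) with real coefficients. The set $Y=\{y:\ Z+\mathbb Ry\subset Z\}$ is a closed linear subspace contained in $Z$. Let $y\in Y$, $x\in Z$, $\gamma\in\mathbb R$ and $s>0$. Then the points
$$sx+y,\qquad sx+y+s\gamma U(sx+y),\qquad sx+s\gamma U(sx+y),\qquad x+\gamma U(sx+y)$$
belong in turn to $Z$. Letting $s\to0$ gives $x+\gamma U(y)\in Z$, so $U(y)\in Y$. Thus $Y$ contains $0$ and is invariant under (5.1). Hence $\mathcal R\subset Y$ and $Z=Y$. □

*Proof of Theorem 5.1.* Store $x^0$ and use it as the origin. Apply Lemma 5.2 to $\mathcal U=\{P_C,\ T\circ P_C,\ F\circ P_C\}$. Enumerate the finite sequences of steps (5.1), let $y^1,y^2,\dots$ be their end points, and put $u^i=P_C(y^i)$. Let $Q_n$ be the set of all $x$ such that, for $i\le n$,
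$$\langle y^i-u^i,x-u^i\rangle\le0,\qquad\|T(u^i)-x\|\le\|u^i-x\|,\qquad\langle F(u^i),x-u^i\rangle\le0. \tag{5.2}$$
These polyhedra decrease and contain $M$. Put $x^n=P_{Q_n}(0)$.

**Claim 1.** The points $x^n$ can be computed with five stored vectors.

*Proof of Claim 1.* Two places hold the origin and the latest approximation. Two more suffice to run any sequence of steps (5.1), and hence to recompute any of the vectors $y^i,u^i,T(u^i),F(u^i)$. By keeping one such vector in the fifth place while recomputing another, the method obtains all their inner products. These determine $x^n$ as a linear combination of the normals in (5.2). The combination is then accumulated in the fifth place.

**Claim 2.** The sequence $\{x^n\}$ converges strongly to a point of $S$.

*Proof of Claim 2.* The norms $\|x^n\|$ are nondecreasing and bounded. By (2.1) and (2.2), $\|x^j-x^n\|^2\le\|x^j\|^2-\|x^n\|^2$ for $j\ge n$. So $x^n\to\bar x\in\bigcap_nQ_n$. As $Z$ is a closed subspace, $\bar x\in Z$. By continuity, (5.2) holds at $x=\bar x$ with $(y^i,u^i)$ replaced by $(y,P_C(y))$, for any $y\in Z$.

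The choice $y=\bar x$ gives $\bar x\in C$ and $T(\bar x)=\bar x$. Next let $u=P_C(\bar x-F(\bar x))$, which lies in $Z\cap C$. Choosing $y=\bar x+t(u-\bar x)$ and letting $t\downarrow0$ gives $\langle F(\bar x),u-\bar x\rangle\ge0$. The projection inequality gives $\langle F(\bar x),u-\bar x\rangle\le-\|u-\bar x\|^2$. Hence $u=\bar x$, and
$$f(\bar x,y)\ge\langle F(\bar x),y-\bar x\rangle\ge0,\quad\forall y\in C.\qquad\square$$

**Remark 5.3** Theorem 4.1 concerns deterministic methods that use subgradients on the diagonal, as (1.1) does. It makes no assertion about randomized methods, or about methods that evaluate or minimize $f(x,\cdot)$. Pseudomonotonicity of the bifunction (4.8) is claimed only with respect to its solution, which is the hypothesis of [1].
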